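# The Feedback Cost of Full-Rank CFMA for Two-User Gaussian MIMO Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compute-forward multiple access (CFMA), each user sends one lattice codeword and the receiver recovers the messages from integer combinations of the codewords. This paper determines how much feedback the scheme needs on the two-user Gaussian multiple-input multiple-output (MIMO) multiple access channel (MAC) at high power $P$. We use the known CFMA rate expressions, require the precoders to have full rank in a quantitative sense, and assume independent channel entries with bounded densities. With $t\ge2$ antennas per user and $r$ receive antennas, feasible multiplexing gains $k_1\ge k_2>(r-t)^+$ need
$$\Big(d(r-k_1)-\frac{k_1-k_2}{t}+o(1)\Big)\cdot\frac12\log P$$
feedback bits, and this many suffice. Here $d$ is the diversity–multiplexing curve of Zheng and Tse. The lower bound holds for precoders that span any number of channel uses. For single antennas, white inputs and no feedback, we also show that the best symmetric rate guaranteed for all gain ratios in $[1,2]$ is $\frac16\log P+O(1)$.

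## I. Introduction

Wireless transmitters can often make their interference useful by aligning their signals at the receiver. Alignment requires channel knowledge, which usually arrives over a feedback link of limited rate. For beamforming and interference alignment, a number of feedback bits proportional to $\log P$ preserves the multiplexing gain [1], [2]. The constant of proportionality measures how demanding a scheme is.

Compute-and-forward [3] uses lattice codes so that a receiver can decode integer combinations of codewords. If every transmit antenna carries its own codeword, the receiver can do the alignment alone through its choice of integers. Equal rates with the full sum multiplexing gain are then achievable on almost every channel without feedback [4], [5, Lemma 3].

CFMA [6] scales the users' lattices according to the channel. It can reach non-corner points of the dominant face with one codebook per user and no time sharing. Zhang, Evans and Zhu [7] extended it to the two-user MIMO MAC by spreading each codeword over all antennas. They gave a condition for achieving the sum capacity, observed that it often fails, and asked whether the scheme can be improved. Their longer paper [8] allows general precoders and proposes optimizing them. Both papers assume that the transmitters know the channel exactly. Fast fading is treated in [9]. We know of no earlier lower bound on the feedback that CFMA needs.

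This paper determines how far optimizing full-rank precoders can improve the rate expressions of [7], [8] for a given amount of feedback. For $t\ge2$ and independent channel entries with bounded densities, we find the exact coefficient of $\log P$ for every feasible pair of multiplexing gains. It is governed by the diversity–multiplexing curve of [10]. For $t=r$, equal rates at the full sum multiplexing gain cost about $(t^2/8)\log P$ bits, whereas one codebook per antenna costs none. Precoding over many channel uses does not reduce this cost. The main step is a bound on the probability of a small determinant that is uniform in the precoding length. The matching construction combines signal alignment, as used for two-way relaying [11], with random quantization codebooks, as in [1].

## II. System Model

Two users with $t$ antennas each transmit to a receiver with $r$ antennas. At time $s$ the real channel output is
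$$\mathbf y_s=\mathbf H_1\mathbf x_{1,s}+\mathbf H_2\mathbf x_{2,s}+\mathbf z_s,$$
where $\mathbf z_s$ is standard white Gaussian noise and each user has average power at most $P$. The entries of $\mathbf H=[\mathbf H_1\ \mathbf H_2]$ are independent, with densities bounded by $\nu$ that do not depend on $P$. This includes Gaussian entries and the uniform entries simulated in [7]. The matrix is drawn once and is known to the receiver. The transmitters learn only an index that the receiver feeds back.

Logarithms are to base 2 and $\|\cdot\|$ is the Frobenius norm. We write $h=\sqrt P$ and $p=\min(t,r)$. A sequence of rate pairs has *multiplexing gains* $(k_1,k_2)$ if $R_l=(k_l+o(1))\log h$ as $P\to\infty$. After ordering the users, the gains permitted by the capacity region are
$$k_1\ge k_2\ge0,\qquad k_1\le p,\qquad k_1+k_2\le r. \tag{1}$$

An $r\times t$ array has $r+t-1$ diagonals $D=\{(i,j):i-j=\text{const}\}$. For real $m$ define
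$$d(m)=\sum_D(|D|-m)^+. \tag{2}$$
For an integer $0\le m\le p$, this counts the cells with $\min(i,j)>m$, so $d(m)=(r-m)(t-m)$. Between integers $d$ is linear. On $[0,p]$ it is therefore the curve of [10]. It is Lipschitz and nonincreasing, with slope at most $-1$ for $m<p$.

## III. Coding scheme

We use the serial scheme of [7], [8], applied to groups of $n$ channel uses. A *configuration* consists of an integer $n\ge1$, two lattice scalings $\beta_1,\beta_2>0$, and two $tn\times tn$ precoders with $\operatorname{tr}(\mathbf B_l\mathbf B_l^T)\le n$. User $l$ cuts its dithered unit-power codeword into pieces of length $tn$. It multiplies each piece by $\sqrt P\,\mathbf B_l$ and sends the result in $n$ channel uses.

The receiver successively decodes two combinations with coefficients $\mathbf a,\mathbf b\in\mathbb Z^2$, where $\Delta=a_1b_2-a_2b_1\ne0$. Put $\bar{\mathbf H}_l=\mathbf I_n\otimes\mathbf H_l$, $\tilde a_l=a_l\beta_l$, and
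$$C_d=\det\Big(\mathbf I+P\sum_l\bar{\mathbf H}_l\mathbf B_l\mathbf B_l^T\bar{\mathbf H}_l^T\Big),$$
$$\mathbf M=(\tilde a_1^2+\tilde a_2^2)\mathbf I+P\,\mathbf D^T\mathbf D,\qquad \mathbf D=\tilde a_1\bar{\mathbf H}_2\mathbf B_2-\tilde a_2\bar{\mathbf H}_1\mathbf B_1. \tag{3}$$
The rates of the two decoding steps are
$$r_l(\mathbf a)=\frac1{2n}\log\frac{\beta_l^{2tn}C_d}{\det\mathbf M},\qquad r_l(\mathbf b|\mathbf a)=\frac1{2n}\log\frac{\beta_l^{2tn}\det\mathbf M}{(\beta_1\beta_2\Delta)^{2tn}}. \tag{4}$$
A configuration *supports* $(R_1,R_2)$ on $\mathbf H$ if, for some such $\mathbf a,\mathbf b$, these four numbers are nonnegative and
$$R_l\le r_l(\mathbf a)\ \text{ whenever }a_l\neq0,\qquad R_l\le r_l(\mathbf b|\mathbf a)\ \text{ whenever }b_l\ne0. \tag{5}$$
By [8, Theorem 1], applied to the extended channel, every supported pair is achievable. Our converse results concern condition (5), not arbitrary decoders.

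For each $P$, a finite list $\mathcal L_P$ of configurations is fixed before $\mathbf H$ is drawn. The receiver selects one with $\log|\mathcal L_P|$ feedback bits, so a list supports a rate pair if one of its members does. The choice of $\mathbf a$ and $\mathbf b$ costs no feedback. The *feedback exponent* is $\limsup_{P\to\infty}\log|\mathcal L_P|/\log h$.

We call the lists *full-rank* if all their precoders satisfy
$$|\det\mathbf B_l|^{1/n}\ge\theta_P,\qquad \theta_P=P^{-o(1)}. \tag{6}$$
This holds whenever the input covariances are $P$ times fixed nonsingular matrices, whichever space–time square roots are used as precoders. The length $n$ is unrestricted and may depend on $P$ and on the configuration.

Let $f^*(k_1,k_2)$ be the least feedback exponent of full-rank lists that support, with probability tending to one, some sequence of rate pairs with gains $(k_1,k_2)$.

## IV. Feedback Rates

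**Theorem 1.** *In the model above, let $t\ge2$ and let $(k_1,k_2)$ satisfy (1). Then*
$$f^*(k_1,k_2)=\begin{cases}0,&k_2\le r-p,\\[2pt] d(r-k_1)-\dfrac{k_1-k_2}{t},&k_2>r-p.\end{cases} \tag{7}$$
*Full-rank lists with a smaller feedback exponent support rates with these gains only with probability tending to zero.*

For an $rn\times tn$ matrix $\mathbf X$, write
$$\Phi(\mathbf X)=\det(\mathbf I+P\mathbf X^T\mathbf X)^{1/n}.$$
The first decoding step needs $\Phi$ to be small for a shifted copy of one channel matrix. The next lemma bounds the probability of this event. The shift is arbitrary and need not have Kronecker form.

**Lemma 1.** *Let $\mathbf G$ be an $r\times t$ matrix of independent entries with densities at most $\nu$. For every $n$, every fixed $\mathbf A\in\mathbb R^{rn\times tn}$, every real $m$ and every $0<s<1$,*
$$\Pr\big[\Phi(\mathbf I_n\otimes\mathbf G+\mathbf A)\le P^m\big]\le c_s\,h^{-s\,d(m)},\qquad c_s=\Big(1+\frac{2\nu}{1-s}\Big)^{rt}.$$

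*Proof.* Permute rows and columns so that the matrix has $n\times n$ blocks $G_{ij}\mathbf I_n+\mathbf A_{ij}$. Let $\mathbf X_{ij}$ consist of the first $i$ block rows and the first $j$ block columns. Put $F_{ij}=\det(\mathbf I+P\mathbf X_{ij}^T\mathbf X_{ij})$, with $F_{0j}=F_{i0}=1$. By the Cauchy–Binet formula, $F_{ij}$ is the sum of the squares of all minors of $h\mathbf X_{ij}$, including the empty minor. In particular, $1\le F_{ij}\le F_{rt}$.

View $F_{ij}$ as a polynomial in $G_{ij}$. This variable occurs in exactly $n$ entries, on the diagonal of the last block. A minor can have degree $n$ only if it uses all rows and columns of that block. Its coefficient of $G_{ij}^n$ is then $\pm h^n$ times the remaining minor of $h\mathbf X_{i-1,j-1}$. Hence $F_{ij}$ has degree $2n$ and leading coefficient $P^nF_{i-1,j-1}$. It follows that
$$\xi_{ij}:=\Big(\frac{F_{ij}}{P^nF_{i-1,j-1}}\Big)^{1/(2n)}=\prod_{v=1}^{2n}|G_{ij}-z_v|^{1/(2n)}, \tag{8}$$
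where the complex roots $z_v$ depend only on entries that precede $G_{ij}$ in row-by-row order.

For every complex $z$,
$$\mathbb E|G_{ij}-z|^{-s}\le1+\nu\int_{-1}^1|x|^{-s}dx=1+\frac{2\nu}{1-s}.$$
By (8) and the arithmetic–geometric mean inequality, the same bound holds for the conditional mean of $\xi_{ij}^{-s}$ given the preceding entries. The earlier variables $\xi$ do not depend on $G_{ij}$. Integrating the entries in reverse order therefore gives, for every set $\mathcal S$ of cells,
$$\mathbb E\prod_{(i,j)\in\mathcal S}\xi_{ij}^{-s}\le c_s. \tag{9}$$

The product of (8) along a diagonal $D$ telescopes. On the event in the lemma,
$$\prod_{(i,j)\in D}\xi_{ij}\le F_{rt}^{1/(2n)}h^{-|D|}\le h^{m-|D|}.$$
Let $\mathcal S$ be the union of the diagonals with $|D|>m$. By (2), the event implies $\prod_{\mathcal S}\xi_{ij}\le h^{-d(m)}$. Markov's inequality and (9) finish the proof. ∎

**Remark 1.** For $n=1$, $\mathbf A=\mathbf 0$ and Gaussian entries, letting $s\to1$ recovers the real analogue of the outage bound in [10]. Averaging a fractional negative power over one variable is a standard device; see [12]. The telescoping in (8) is what makes the bound independent of $n$ and $\mathbf A$.

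The second lemma shows that sufficiently many precoders achieve alignment. In it, and in the achievability proof, the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ may depend on $\mathbf H$ but not on $P$.

**Lemma 2.** *Let $n=1$, $\operatorname{rank}\mathbf H_1=\operatorname{rank}\mathbf H_2=p$ and $\operatorname{rank}\mathbf H=r$. Let $r-p<m<p$ and $0\le\eta\le(p-m)/p$. There is a compact set $\mathcal K$ of invertible $t\times t$ matrices and, for large $P$, a set $\mathcal U_P\subseteq\mathcal K$ of volume $\gtrsim h^{\eta-d(m)}$ with the following property. For every $\boldsymbol\Gamma\in\mathcal U_P$ there is an integer $j\in[h^\eta,2h^\eta]$ such that*
$$\Phi(\mathbf H_2-jh^{-\eta}\mathbf H_1\boldsymbol\Gamma)\asymp P^m.$$

*Proof.* Put $q=\lfloor m\rfloor$ and $\mathbf X(\boldsymbol\Gamma)=\mathbf H_2-\mathbf H_1\boldsymbol\Gamma$. We first find an invertible $\boldsymbol\Gamma_0$ for which $\mathbf X_0=\mathbf X(\boldsymbol\Gamma_0)$ has rank $q$.

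The column spaces of $\mathbf H_1$ and $\mathbf H_2$ meet in dimension $w=2p-r\ge p-q$. Choose bases $(\mathbf v_i)$ and $(\mathbf v_i')$ of $\mathbb R^t$ such that the vectors $\mathbf H_2\mathbf v_i=\mathbf H_1\mathbf v_i'$, $i\le w$, form a basis of this intersection. If $r<t$, take the remaining basis vectors in the respective kernels. Define $\boldsymbol\Gamma_0\mathbf v_i=\mathbf v_i'$ for $i\le p-q$, and $\boldsymbol\Gamma_0\mathbf v_i=2\mathbf v_i'$ otherwise. Then $\mathbf X_0$ maps $\mathbf v_{p-q+1},\dots,\mathbf v_p$ to independent vectors and annihilates the other $\mathbf v_i$.

Choose bases in which $\mathbf X_0=\operatorname{diag}(\mathbf I_q,\mathbf 0)$. For $\boldsymbol\Gamma$ near $\boldsymbol\Gamma_0$, let $\mathbf S(\boldsymbol\Gamma)$ be the $(r-q)\times(t-q)$ Schur complement of the leading $q\times q$ block of $\mathbf X(\boldsymbol\Gamma)$. Its derivative at $\boldsymbol\Gamma_0$ sends $\mathbf E$ to $-\mathbf H_1\mathbf E$, restricted to $\ker\mathbf X_0$ and taken modulo the column space of $\mathbf X_0$. This derivative is onto, because the columns of $\mathbf H_1$ and $\mathbf X_0$ together span $\mathbb R^r$. By the implicit function theorem, the entries of $\mathbf S$ can be completed to smooth coordinates on a small compact neighborhood $\Omega$ of $\boldsymbol\Gamma_0$ consisting of invertible matrices.

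Put $\delta=h^{m-q-1}$, which tends to zero. Let $\mathcal G_P\subseteq\Omega$ be defined by three conditions:

- $S_{11}\in[\delta,2\delta]$.
- The other entries in the first row and column of $\mathbf S$ have modulus at most $\delta$.
- The entries of the Schur complement $\mathbf S'$ of $S_{11}$ in $\mathbf S$ have modulus at most $1/h$.

Then
$$\operatorname{vol}\mathcal G_P\asymp\delta^{\,r+t-2q-1}h^{-(r-q-1)(t-q-1)}=h^{-d(m)}.$$
On $\mathcal G_P$, Gaussian elimination reduces $\mathbf X(\boldsymbol\Gamma)$ to $\operatorname{diag}(\mathbf I_q,S_{11},\mathbf S')$. The elimination matrices and their inverses are bounded. Thus $\Phi(\mathbf X(\boldsymbol\Gamma))\asymp P^q(1+P\delta^2)\asymp P^m$.

Let $\mathcal U_P$ be the union of the sets $\gamma^{-1}\mathcal G_P$ over the grid points $\gamma=jh^{-\eta}\in[1,2]$. There are at least $h^\eta/2$ such sets, each of volume $\asymp h^{-d(m)}$. All lie in $\mathcal K=\{\gamma^{-1}\boldsymbol\Gamma:\gamma\in[1,2],\,\boldsymbol\Gamma\in\Omega\}$. It remains to show that a matrix lies in only $O(1)$ of them.

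For $\boldsymbol\Gamma\in\mathcal K$, some $p\times p$ minor of $\mathbf H_1\boldsymbol\Gamma$ has modulus $\gtrsim1$. The corresponding minor of $\mathbf X(\gamma\boldsymbol\Gamma)$ is a polynomial in $\gamma$ of degree $p$ with that leading coefficient, up to sign. If $\gamma\boldsymbol\Gamma\in\mathcal G_P$, this minor is $O(h^{m-p})$ by Cauchy–Binet. So $\gamma$ is within $O(h^{-(p-m)/p})=O(h^{-\eta})$ of one of its $p$ roots. Only $O(1)$ grid points qualify. ∎

*Proof of Theorem 1.* Suppose first that $k_2\le r-p$. Take one configuration with $n=1$, $\mathbf B_l=\mathbf I/\sqrt t$ and $\beta_l=1$, and use $\mathbf a=(0,1)$, $\mathbf b=(1,0)$. This is ordinary successive cancellation, and all rates in (4) are nonnegative. Almost surely,
$$r_2(\mathbf a)=\min(r-p,t)\log h+O(1),\qquad r_1(\mathbf b|\mathbf a)=p\log h+O(1).$$
Hence $R_l=(k_l\log h-\log\log P)^+$ is supported with probability tending to one. From now on let $k_2>r-p$, and denote the second expression in (7) by $f_0$.

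*Lower bound.* The event $\|\mathbf H\|\le\log P$ has probability tending to one, so we intersect all events with it. On this event, the arithmetic–geometric mean inequality gives
$$C_d^{1/n}\le(1+P\|\mathbf H\|^2)^r\le P^{r+o(1)}. \tag{10}$$

For a precoder $\mathbf B$, put $\mathbf Q=(\mathbf I+\mathbf B\mathbf B^T)^{-1}$. Then $\mathbf Q\preceq\mathbf I$, $\mathbf Q\preceq(\mathbf B\mathbf B^T)^{-1}$ and $\det\mathbf Q\ge e^{-n}$. So for every $\mathbf W\succeq\mathbf 0$,
$$\det(\mathbf I+\mathbf B^T\mathbf W\mathbf B)\ge(\det\mathbf B)^2\det(\mathbf Q+\mathbf W)\ge(\det\mathbf B)^2e^{-n}\det(\mathbf I+\mathbf W).$$
With (6), this yields
$$\Phi(\mathbf X)\le e\,\theta_P^{-2}\,\Phi(\mathbf X\mathbf B). \tag{11}$$

Suppose that $a_1\ne0$, and put
$$\mathbf X=\bar{\mathbf H}_2-\frac{\tilde a_2}{\tilde a_1}\bar{\mathbf H}_1\mathbf B_1\mathbf B_2^{-1}.$$
By (3), $(\det\mathbf M)^{1/n}\ge\tilde a_1^{2t}\Phi(\mathbf X\mathbf B_2)$. Fix a small $\epsilon>0$. By (4), (10) and (11), the condition $r_1(\mathbf a)\ge R_1$ implies
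$$\Phi(\mathbf X)\le P^{r-k_1+\epsilon}|a_1|^{-2t} \tag{12}$$
for large $P$, uniformly over configurations and over $\mathbf a$. The same statement holds with the users exchanged.

If one entry of $\mathbf a$ is zero, (12) or its counterpart gives $\det(\mathbf I+P\mathbf H_l^T\mathbf H_l)\le P^{r-k_2+\epsilon}$ for some $l$. This event does not depend on the configuration or on $\mathbf a$. Its probability tends to zero, because $r-k_2+\epsilon<p$ and $\mathbf H_l$ almost surely has rank $p$.

Now fix a configuration and let $a_1a_2\ne0$. Define
$$\kappa(\mathbf a)=\max_l\Big(k_l+t\,\frac{\log|a_l|}{\log h}\Big)\ge k_1.$$
Use (12) for the user attaining the maximum, and condition on that user's channel matrix. Lemma 1 applies to the other channel matrix. It shows that $\mathbf a$ satisfies (5) with probability at most $c_sh^{-s\,d(r-\kappa(\mathbf a)+\epsilon)}$. This probability is zero if $\kappa(\mathbf a)>r+\epsilon$, since $\Phi\ge1$.

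Cover $[k_1,r+\epsilon]$ by finitely many intervals $[x,x+\epsilon)$ with $k_1\le x\le r+\epsilon$. At most $4h^{(2x+2\epsilon-k_1-k_2)/t}$ vectors $\mathbf a$ have $\kappa(\mathbf a)$ in a given interval. Together they contribute probability at most
$$4c_s\,h^{(2x+2\epsilon-k_1-k_2)/t-s\,d(r-x+\epsilon)}.$$
The slope bound on $d$ and the assumption $t\ge2$ give
$$d(r-x)-\frac{2x-k_1-k_2}{t}\ge f_0+\Big(1-\frac2t\Big)(x-k_1)\ge f_0. \tag{13}$$
We may take $\epsilon$ arbitrarily small and $s$ arbitrarily close to one. Each configuration therefore succeeds with $a_1a_2\neq0$ with probability at most $h^{-f_0+o(1)}$, uniformly over configurations. A union bound over $\mathcal L_P$ proves the lower bound and the last statement of the theorem.

*Achievability.* Put $m=r-k_1$ and $\eta=(k_1-k_2)/t$. Then
$$r-p<k_2\le m<p,\qquad \eta\le\frac{k_1-(r-p)}{t}\le\frac{p-m}{p}.$$
Also $r<2t$, so almost every $\mathbf H$ satisfies the hypotheses of Lemma 2. To an invertible $\boldsymbol\Gamma$ associate the configuration
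$$n=1,\quad\mathbf B_1=\frac{\boldsymbol\Gamma}{\|\boldsymbol\Gamma\|},\quad\mathbf B_2=\frac{\mathbf I}{\sqrt t},\quad\beta_1=\sqrt t\,h^\eta,\quad\beta_2=\|\boldsymbol\Gamma\|.$$

If $\boldsymbol\Gamma\in\mathcal U_P$, use $\mathbf a=(1,j)$ with $j$ from Lemma 2, and $\mathbf b=(0,1)$. Then $\mathbf D=h^\eta(\mathbf H_2-jh^{-\eta}\mathbf H_1\boldsymbol\Gamma)$, so $\det\mathbf M\asymp h^{2t\eta}P^m$. Also $C_d\asymp P^r$. Up to additive $O(1)$ terms, (4) gives
$$r_1(\mathbf a)=k_1\log h,\qquad r_2(\mathbf a)=k_2\log h,$$
$$r_2(\mathbf b|\mathbf a)=m\log h,\qquad r_1(\mathbf b|\mathbf a)=(m+t\eta)\log h.$$
Since $m\ge k_2>0$, the pair $R_l=k_l\log h-\log\log P$ is supported for large $P$.

Draw $\lceil h^{f_0}\log P\rceil$ independent matrices $\boldsymbol\Gamma$ with standard Gaussian entries. Discard those with $|\det\mathbf B_1|<1/\log P$, so that (6) holds. For fixed $\mathbf H$ and large $P$, no matrix of $\mathcal K$ is discarded, and each draw lands in $\mathcal U_P$ with probability $\gtrsim h^{-f_0}$. The probability that all draws miss $\mathcal U_P$ thus tends to zero. By dominated convergence, the failure probability averaged over $\mathbf H$ also tends to zero. For each $P$, choose a list that does at least as well as this average. ∎

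**Corollary 1.** *Let $t\ge2$ and $r<2t$. With full-rank lists, equal rates at the full sum multiplexing gain have feedback exponent*
$$f^*\Big(\frac r2,\frac r2\Big)=d\Big(\frac r2\Big)=\begin{cases}r(2t-r)/4,&r\text{ even},\\ \big(r(2t-r)+1\big)/4,&r\text{ odd}.\end{cases}$$
*Every other non-corner point of the face $k_1+k_2=r$ costs at least as much.*

*Proof.* The formula is (7) at $k_1=k_2=r/2$. At the non-corner points of the face, (7) equals $d(r-k_1)-(2k_1-r)/t$. This is nondecreasing in $k_1$ by the slope bound used in (13). ∎

**Remark 2.** The row space of $\mathbf H$ has $r(2t-r)$ real parameters. Describing it to precision $1/h$ takes about $r(2t-r)\log h$ bits. The symmetric point needs roughly one quarter of these.

**Remark 3.** Some assumption like (6) is necessary. If antennas may be switched off so that at most $r$ are active at a time, successive cancellation separates the users without feedback. Theorem 1 describes the regime in which both users occupy all their transmit dimensions. It does not cover singular water-filling covariances.

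## V. Case study

### A. Listed precoders with exact scaling

In [7], the ratio $\beta_1/\beta_2$ is optimized over all positive numbers. In our notation, the sum-capacity condition of [7, Lemma 1] and [8, Theorem 2] reads
$$\det\mathbf M\le(\beta_1\beta_2)^{tn}\sqrt{C_d},\qquad\mathbf a=(1,1). \tag{14}$$
We now let the scalings depend on $\mathbf H$ for free and count only the precoders.

**Corollary 2.** *Let $t\ge3$ and $r<2t$. Consider full-rank lists of triples $(n,\mathbf B_1,\mathbf B_2)$, fixed before $\mathbf H$ is drawn, with exponent less than $d(r/2)-1$. The probability that (14) holds for some listed triple and some $\beta_1,\beta_2>0$ tends to zero.*

*Proof.* Again assume $\|\mathbf H\|\le\log P$. By symmetry it suffices to treat $\gamma=\beta_2/\beta_1\le1$. Put $\mathbf Y_\gamma=\bar{\mathbf H}_2\mathbf B_2-\gamma\bar{\mathbf H}_1\mathbf B_1$. By (3), (10) and (14), $\Phi(\mathbf Y_\gamma)\le P^{r/2+o(1)}$.

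Round $\gamma$ down to a multiple $\gamma'$ of $1/h$. Then
$$P\mathbf Y_{\gamma'}^T\mathbf Y_{\gamma'}\preceq2P\mathbf Y_\gamma^T\mathbf Y_\gamma+2\mathbf B_1^T\bar{\mathbf H}_1^T\bar{\mathbf H}_1\mathbf B_1.$$
For $\mathbf U,\mathbf V\succeq\mathbf 0$ we have $\det(\mathbf I+\mathbf U+\mathbf V)\le\det(\mathbf I+\mathbf U)\det(\mathbf I+\mathbf V)$. Hence
$$\Phi(\mathbf Y_{\gamma'})\le2^t(1+2\|\mathbf H\|^2)^t\,\Phi(\mathbf Y_\gamma)\le P^{r/2+o(1)}.$$
By (11) and Lemma 1, this event has probability at most $h^{-d(r/2)+o(1)}$ for each triple and each of the at most $h+1$ values of $\gamma'$. A union bound completes the proof. ∎

For $t\ge3$ we have $d(r/2)\ge(2t-1)/4>1$. Thus every fixed finite set of invertible precoders, such as all antenna permutations of white inputs, fails (14) with probability tending to one. For $t=2$, the MIMO case simulated in [7], $d(r/2)=1$ for every $r<4$. This is exactly the borderline of the bound.

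### B. Diagonal MIMO MAC

For parallel subchannels, the cost is linear in $t$ rather than quadratic.

**Corollary 3.** *Let $r=t\ge2$, and let $\mathbf H_1,\mathbf H_2$ be diagonal, with independent diagonal entries of bounded density. Allow arbitrary full-rank lists, including nondiagonal precoders. If $(k_1,k_2)$ satisfies (1) and $k_2>0$, then*
$$f^*(k_1,k_2)=k_1-\frac{k_1-k_2}{t}.$$

*Proof.* Take $\mathcal S$ to be the main diagonal in the proof of Lemma 1. This proves the lemma for diagonal $\mathbf G$, with $(t-m)^+$ in place of $d(m)$. That function has the same slope bound, so the proof of the lower bound is unchanged.

For achievability, use diagonal $\boldsymbol\Gamma$ and $t$-dimensional volume. In Lemma 2, take $\boldsymbol\Gamma_0=\mathbf H_1^{-1}\mathbf H_2\operatorname{diag}(2\mathbf I_q,\mathbf I_{t-q})$. Then $\mathbf S$ is diagonal, and the three conditions defining $\mathcal G_P$ give volume $\asymp\delta h^{-(t-q-1)}=h^{-(t-m)}$. The overlap bound and the random list argument apply as before. ∎

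### C. SISO MAC

For $t=r=1$, inequality (13) fails. Indeed, the gains $(\frac12,\frac12)$ need no feedback on almost every channel [4]. A loss remains if one configuration has to work on every channel in an interval.

**Theorem 2.** *Let $t=r=1$ and $P\ge2^{18}$. Consider configurations with white inputs, that is, with orthogonal $\mathbf B_1,\mathbf B_2$ of any size $n$. Let $R^*$ be the supremum of the rates $R$ such that a single configuration of this kind supports $(R,R)$ on all channels $(H_1,H_2)=(\lambda,1)$ with $1\le\lambda\le2$. Then*
$$\tfrac16\log P-3\le R^*\le\tfrac16\log P+4.$$

The symmetric capacity of these channels is $\frac14\log P+O(1)$, so asymptotically one third of it is lost.

*Proof.* Put $\sigma=(1+P+\lambda^2P)^{1/2}\in[h,\sqrt6\,h]$ and $\mu(\mathbf a,\lambda)=(\det\mathbf M)^{1/(2n)}$. Then (4) becomes
$$r_l(\mathbf a)=\log\frac{\beta_l\sigma}{\mu},\qquad r_l(\mathbf b|\mathbf a)=\log\frac{\beta_l\,\mu}{\beta_1\beta_2|\Delta|}. \tag{15}$$

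For the upper bound, normalize $\min(\beta_1,\beta_2)=1$, which does not change the rates. We may assume $\rho=2^R>\sqrt6$. Fix $\lambda$ and vectors $\mathbf a,\mathbf b$ satisfying (5). If an entry of $\mathbf a$ were zero, the first step would give $\rho\le\sigma/\sqrt{1+P}\le\sqrt5$. So $a_1a_2\ne0$. Dividing $\mathbf a$ by the greatest common divisor of its entries preserves (5), so we take them coprime. By (15),
$$\rho\le\mu(\mathbf a,\lambda)\le\sigma/\rho. \tag{16}$$

We claim that
$$\mu(\mathbf a',\lambda)\ge\rho\quad\text{for all }\mathbf a'\in\mathbb Z^2\setminus\{\mathbf 0\}\text{ and all }\lambda\in[1,2]. \tag{17}$$
For multiples of $\mathbf a$, this follows from (16). Otherwise, write $\mathbf M=\mathbf V_{\mathbf a}^T\mathbf W\mathbf V_{\mathbf a}$, where
$$\mathbf V_{\mathbf a}=[-\tilde a_2\mathbf I\ \ \tilde a_1\mathbf I]^T,\qquad\mathbf W=\mathbf I+P[\lambda\mathbf B_1\ \ \mathbf B_2]^T[\lambda\mathbf B_1\ \ \mathbf B_2].$$
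We have $\det\mathbf W=\sigma^{2n}$ and $|\det[\mathbf V_{\mathbf a}\ \mathbf V_{\mathbf a'}]|\ge1$. The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Hence $\mu(\mathbf a,\lambda)\mu(\mathbf a',\lambda)\ge\sigma$, and (16) gives (17).

Next we bound the size of $\mathbf a$. Put $y=\lambda a_2/a_1$. Let $\mathbf a'=(1,\pm\lfloor|y|\rfloor)$ if $|y|\ge1$, and $\mathbf a'=(\lceil1/|y|\rceil,\pm1)$ otherwise, using the sign of $y$. Then $y=\lambda'a_2'/a_1'$ for some $\lambda'\in[1,2]$. With $g=|a_1|/a_1'$, we have $|a_2|=g|a_2'|\lambda'/\lambda$, and the matrices $\mathbf D$ for $(\mathbf a,\lambda)$ and $(\mathbf a',\lambda')$ differ by the factor $\pm g$. Thus $\mu(\mathbf a,\lambda)\ge\frac g2\mu(\mathbf a',\lambda')$. By (16) and (17),
$$\min_l|a_l|\le2g\le4\sigma/\rho^2\le10h/\rho^2. \tag{18}$$

Since the precoders are orthogonal, $\mu(\mathbf a,\lambda)\ge h\big||\tilde a_1|-\lambda|\tilde a_2|\big|$. So (16) gives
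$$\big||\tilde a_1|-\lambda|\tilde a_2|\big|\le\sqrt6/\rho<1.$$
As $|\tilde a_l|\ge1$, it follows that $\frac12\le|\tilde a_1/\tilde a_2|\le3$. It also follows that each pair $(|a_1|,|a_2|)$ serves an interval of $\lambda$ of length at most $15/(\rho\max_l|a_l|)$.

Fix the position and value of the smaller entry of this pair. The larger entry then lies in an interval whose endpoints have ratio 6, so the reciprocals of its possible values sum to at most $1+\ln6<3$. The served intervals must cover $[1,2]$. By (18),
$$1\le2\cdot\frac{10h}{\rho^2}\cdot\frac{45}{\rho}.$$
Therefore $\rho^3\le900h$, which proves the upper bound.

For the lower bound, take $n=2$, $\beta_1=\beta_2=1$ and $\mathbf B_1=\mathbf I$. Let $\mathbf B_2$ be the rotation by the angle $\alpha=h^{-2/3}$. Then
$$\mu^2=a_1^2+a_2^2+P|a_1e^{i\alpha}-\lambda a_2|^2.$$
By Dirichlet's approximation theorem, there are coprime positive integers with $a_2\le h^{1/3}$ and $|a_1-\lambda a_2|\le h^{-1/3}$. In particular $a_1\le3h^{1/3}$, so
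$$\alpha/2\le\sin\alpha\le|a_1e^{i\alpha}-\lambda a_2|\le4h^{-1/3}.$$
Hence $h^{1/3}/2\le\mu\le6h^{2/3}$. Choose $\mathbf b$ with $|\Delta|=1$. All four rates in (15) are then at least $\frac13\log h-3\ge0$. ∎

## VI. Conclusion

For the two-user CFMA rate expressions with full-rank precoders, $t\ge2$, and independent channel entries of bounded density, we have found the exact feedback exponent of every feasible pair of multiplexing gains. Precoders acting on one channel use attain it, and longer precoders cannot lower it. Within this class, precoder optimization recovers all multiplexing gains of the channel. When $r<2t$, however, every non-corner point with the full sum multiplexing gain needs a list of size polynomial in $P$. The terms below order $\log P$, and the corresponding exponent for more than two users, remain open.
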